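# The Optimal Trade-off between Rounds and Communication Volume in Exact Consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed training repeatedly averages $n$ vectors, one per agent. If each agent sends to one peer per round, exact averaging takes at least $\tau=\lceil\log_2 n\rceil$ rounds. The exact consensus algorithm CECA attains this number with $\tau$ vectors sent per agent. Bandwidth-optimal all-reduce sends fewer than two vectors but takes about twice as many rounds. This paper determines what is possible in between.

We prove that, for $0\le k\le\tau-2$, a protocol with $\tau+k$ rounds must send at least
$$2+\frac{(n/2^\tau)(\tau-k)-2}{2^k}$$
vectors per agent on average. Up to a term that vanishes for long vectors, the bound holds for all protocols, including nonlinear, randomized and adaptive ones. It is attained exactly when $n$ is a power of 2, and a pruned butterfly algorithm comes within $2^{2-k}$ of it for every $n$.

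Consequently, the optimal time of all-reduce in the synchronous latency–bandwidth model is determined exactly for powers of 2, and to within four message latencies for every $n$. Inexact linear gossip pays the same leading term.

## 1. Introduction

Averaging is the communication primitive behind both parallel and decentralized SGD. Its cost has two parts: each round incurs a latency, and each transmitted number consumes bandwidth.

Work on topologies for decentralized SGD has concentrated on the number of rounds. The one-peer exponential graph reaches exact consensus in $\log_2 n$ rounds when $n$ is a power of 2 [1]. Ding, Jin, Ying, Yuan and Yin [2] remove this restriction using the communication-optimal exact consensus algorithm (CECA) of Bar-Noy, Kipnis and Schieber [3]. CECA is optimal in rounds, but every agent sends a full vector in each of them. Ring all-reduce [4] is at the other extreme, with low traffic and many rounds. Hybrids have been known since the early 1990s [5, 6]. Table 1 summarizes the options.

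**Table 1.** One-peer protocols for exact consensus. Volume is the average number of vectors sent per agent. Here $\tau=\lceil\log_2n\rceil$, $\rho=n/2^\tau$ and $0\le k\le\tau-2$.

| Protocol | Rounds | Volume | Size $n$ |
|---|---|---|---|
| Ring all-reduce [4] | $2(n-1)$ | $2-2/n$ | arbitrary |
| One-peer exponential [1] | $\tau$ | $\tau$ | power of 2 |
| CECA [2, 3] | $\tau$ | $\tau$ | arbitrary |
| Halving–doubling hybrid [5, 6] | $\tau+k$ | $2+(\tau-k-2)/2^k$ | power of 2 |
| Kolmakov–Zhang [7], $k\ge1$ | $\tau+k$ | $2-2/n+(2^{\tau-k}-1)(\tau-1)/n$ | arbitrary |
| **Pruned butterfly (Theorem 4.1)** | $\tau+k$ | $\le 2+(\rho(\tau-k)+2)/2^k$ | arbitrary |
| **Lower bound (Theorem 3.3)** | $\tau+k$ | $\ge 2+(\rho(\tau-k)-2)/2^k$ | arbitrary |

The usual optimality arguments have two limitations. They bound rounds and volume separately, so they say little about a protocol with a deadline. Their volume bounds also assume that messages are partial sums of individual coordinates. This excludes compression, sketching and network coding.

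These limitations lead to the following question. *Given any number of agents and any budget of rounds, how little can a protocol communicate and still reach exact consensus?* We answer it exactly for powers of 2, and up to a geometrically decreasing additive term for all $n$.

### 1.1 Contributions

- We prove a lower bound on volume for every $n$ and every number of rounds (Theorem 3.3). For protocols that send bits, it places no restriction on message contents or on how peers are chosen. Below the bound, the success probability is exponentially small in the vector length. To our knowledge, the exact curve is new even for protocols that only forward partial sums.

- We give a nearly matching algorithm for every $n$ (Theorem 4.1). In particular, the least volume of a round-optimal protocol is $\rho\tau+O(1)$. Thus CECA has optimal volume for powers of 2, and asymptotically twice the optimal volume just above a power of 2.

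- We show that, for powers of 2, the classical hybrid is exactly time-optimal for every latency and bandwidth. For other $n$ we determine the optimal time to within four latencies (Theorem 4.3).

- We show that linear gossip which reduces noise by a factor $m$ in $R$ rounds needs volume at least $2^{-R}m\log_2m$ (Theorem 5.1).

**Notes.** As in [2], rounds are synchronous and any two agents may communicate. Local computation is free. The results concern the cost of averaging. They do not address asynchronous schedules or the transient time of SGD.

## 2. Preliminary and Related Work

### 2.1 Preliminary

**Problem.** There are $n\ge2$ agents. Agent $i$ holds $x_i$, and every agent must output $S=\sum_i x_i$ after $R$ rounds.

**Communication models.** We use the terminology of [2].

- **2-port model.** In each round, an agent sends at most one message and receives at most one.
- **1-port model.** In addition, the communicating pairs of each round form a matching.

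The lower bounds are proved in the 2-port model, so they hold in both. The *schedule* of an execution lists the round, sender, receiver and length of every message.

**Protocols.** We consider two classes.

- **Bit protocols.** Inputs lie in a nontrivial finite abelian group $G$, such as the fixed-point vectors $\mathbb Z_q^d$, and $h=\log_2|G|$. Messages are bit strings. The content, length and destination of a message are arbitrary functions of the sender's input, what it received in earlier rounds, and a shared random seed. The *success probability* is the probability that all outputs are correct on independent uniform inputs.
- **Smooth protocols.** Inputs lie in $\mathbb R^d$, messages are real vectors, and $h=d$. We require only a nonempty open set of inputs on which the schedule is constant, the outputs are correct, and the local rules are deterministic and differentiable. Every exact linear protocol qualifies. Some regularity is necessary because one real number can encode a whole vector.

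**Cost measures.** The *volume* $V$ is the total message length divided by $nh$. The *peak volume* $\hat V$ is the sum over rounds of the longest message length, divided by $h$. Both are worst-case quantities, and $\hat V\ge V$. Our algorithms transmit whole group elements or vectors, which we count as having length $h$.

If $\alpha$ is the latency and $\beta$ is the time to transmit one full vector, the *running time* is $\alpha R+\beta\hat V$.

**CECA.** We use the following result of [3] and [2, Section 3]. A set of $g$ agents can all compute their sum in $\lceil\log_2g\rceil$ rounds, each sending one vector per round. This holds for every $g$ in the 2-port model and every even $g$ in the 1-port model. Without its normalizing factors, CECA uses only additions.

**Notations.** Logarithms are in base 2. We write
$$\tau=\lceil\log n\rceil,\qquad \rho=n/2^\tau\in(\tfrac12,1],\qquad R=\tau+k.$$
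Under a fixed schedule an output depends on at most $2^R$ inputs, so we take $k\ge0$. Define
$$
\Phi(n,k)=\begin{cases}2+2^{-k}\big(\rho(\tau-k)-2\big),&0\le k\le\tau-2,\\[2pt] 2-2/n,&k\ge\tau-1.\end{cases}\tag{1}
$$

### 2.2 Related work

**Exact consensus in decentralized training.** Finite-time consensus topologies are studied in [1, 2, 8], and random one-peer topologies with fast asymptotic consensus in [9]. These works count rounds and neighbors, with full vectors as messages.

**All-reduce algorithms.** Hybrids of recursive halving and recursive doubling go back to van de Geijn [5] and Bruck and Ho [6]. Kolmakov and Zhang [7] interpolate between $\tau$ and $2\tau$ rounds for arbitrary $n$, with balanced loads. Träff [10] gives a simple circulant schedule with $2\tau$ rounds and volume $2-2/n$. Cai et al. [11] search for Pareto-optimal schedules on small networks.

**Lower bounds.** Without a deadline, the value $2-2/n$ is classical for uncoded schedules [4]. Zhou and Sun [12] allow coding and prove cut-set bounds, which leave a factor of about two on the complete network. Recent work [13, 14] studies throughput and latency on prescribed networks.

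The closest earlier trade-off is due to Czumaj, Gąsieniec and Pelc [15]. They count calls in telephone gossiping under a deadline and find, up to constant factors, a term of the same shape $n\log n/2^k$. Our counting of reachable agents comes from that literature. A count of calls does not bound volume when messages can mix and compress coordinates.

**Techniques.** We use the standard rectangle property of protocols [16], the change-of-measure approach to strong converses [17], and differentiation of smooth protocols [18]. The algorithm borrows the idea of pruning a butterfly from fast Fourier transforms [19].

## 3. Lower Bound for Exact Consensus

**Challenges.** A tight bound must add three costs: collecting the inputs, distributing the result, and duplicating work to meet the deadline. A coded message can serve all three purposes, so separate bounds on these costs cannot be added. Coding also removes any notion of the path followed by a single coordinate.

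**Auxiliary variables.** Appendix A.1 reduces every bit protocol to a deterministic one with a fixed schedule that is correct on a set $E\subseteq G^n$ of density at least $2^{-\kappa}$. Let the input $X=(X_1,\dots,X_n)$ be uniform on $E$. On a first reading, one may take $\kappa=0$.

A message $e$ has content $M_e$ and length $c_e$. Let $T_e$ be the list of messages that its sender sent or received in earlier rounds. Define the *innovation* and the *redundancy* of $e$ by
$$
\iota_e=H(M_e\mid T_e),\qquad r_e=c_e-\iota_e\ge0. \tag{2}
$$

We say that agent $i$ has *reached* itself at time 0. It reaches another agent when that agent receives a message from a sender already reached before that round. Let $F_i(t)$ be the set of messages in rounds $1,\dots,t$ whose sender had been reached by $i$ before the round of sending.

**Main idea.** Every agent must supply one vector of innovation.

**Lemma 3.1.** *The innovations of the messages sent by any one agent sum to at least $h-\kappa$.*

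The deadline then forces redundancy. At time $t$, an agent can still influence at most $2^{R-t}$ outputs. Many different groups of agents must therefore already know $S$ collectively. Each message has only two endpoints, so innovation can account for only two groups' worth of this knowledge. The next lemma makes this precise and locates the remaining cost inside each set $F_i(t)$.

**Lemma 3.2 (Redundancy under a deadline).** *Let $g_t=n2^{t-R}$. For every agent $i$ and every $1\le t\le R$,*
$$
\sum_{e\in F_i(t)}r_e\ \ge\ (g_t-2)h-2g_t\kappa. \tag{3}
$$

An early message belongs to few of the sets $F_i(t)$, so early redundancy must be paid many times. A weighted sum of the inequalities (3) gives the main theorem.

**Theorem 3.3 (Round–volume trade-off).** *Let $R=\tau+k$ with $k\ge0$.*

*(a) A bit protocol that sends at most $C$ bits in total and succeeds with probability at least $p>0$ satisfies*
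$$
\frac{C}{nh}\ \ge\ \Phi(n,k)-\frac{3\tau\kappa}{h},\qquad \kappa=\log\frac1p+nR\log\big(n(C+1)\big). \tag{4}
$$
*If the schedule does not depend on the inputs, one may take $\kappa=\log(1/p)$.*

*(b) Every smooth protocol satisfies $V\ge\Phi(n,k)$, in every dimension $d$.*

The proofs are in Appendix A.

**Remark 3.4.** Fix $n$, $k$ and $\delta>0$. By (4), a protocol of volume at most $\Phi(n,k)-\delta$ succeeds with probability at most $2^{-\delta h/(3\tau)+O(\log h)}$.

**Remark 3.5.** The theorem also covers quantized averaging at high accuracy. Suppose the inputs lie in $[0,1]^d$ and every agent must output the mean to within $\varepsilon$ in each coordinate. Put $q=\lceil1/(2n\varepsilon)\rceil-1$. On inputs from $q^{-1}\{0,\dots,q-1\}^d$, rounding recovers the sum exactly, and hence the sum in $\mathbb Z_q^d$.

For fixed $n,k,p$ and $\varepsilon\to0$, at least $(\Phi(n,k)-o(1))\,d\log(1/\varepsilon)$ bits per agent are therefore needed. This applies to any decentralized optimizer on the functions $f_i(x)=\frac12\|x-x_i\|^2$.

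## 4. Pruned Butterfly Algorithm

### 4.1 Algorithm development

**Auxiliary variables.** Let $u_t=\lceil n/2^t\rceil$. Then $u_0=n$, $u_t=\lceil u_{t-1}/2\rceil$, and $u_t=1$ for $t\ge\tau$.

**Main idea.** After round $t$, the algorithm maintains a table with $u_t$ rows and $u_{R-t}$ columns, whose cells contain distinct agents. All agents in a row hold the same vector, and the vectors of the different rows sum to $S$. The initial table is $n\times1$. The final table is $1\times n$, so every agent ends with $S$.

**Main recursions.** In round $t$, form one *gate* for each $a\le u_t$ and $b\le u_{R-t+1}$. Its inputs are the cells $(2a-1,b)$ and $(2a,b)$ of the old table. Its outputs are the cells $(a,2b-1)$ and $(a,2b)$ of the new table. Cells outside a table are omitted.

| Inputs | Outputs | Action | Messages |
|---|---|---|---|
| 2 | 2 | The agents exchange vectors and both add them. | 2 |
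| 2 | 1 | One agent sends and leaves the table. The other adds. | 1 |
| 1 | 2 | The agent sends to an agent outside the old table, which joins. | 1 |
| 1 | 1 | The agent keeps its vector. | 0 |

Different gates use different agents, so the algorithm obeys the 1-port model. Appendix B.1 shows that enough agents are available when $k\ge1$ or $n$ is a power of 2. In the remaining case, CECA inside groups replaces the first and last few rounds.

**Example.** For $n=6$ and $R=4$, the rounds are
$$\{2{\to}1,\ 4{\to}3,\ 6{\to}5\},\quad\{1{\leftrightarrow}3,\ 5{\to}6\},\quad\{1{\leftrightarrow}5,\ 6{\to}3\},\quad\{1{\to}2,\ 3{\to}4,\ 5{\to}6\}.$$
This sends 12 vectors. CECA sends 18 vectors in three rounds.

### 4.2 Communication analysis

**Theorem 4.1 (Achievable volume).** *For every $n\ge2$ and $k\ge0$, there is an exact protocol with $\tau+k$ rounds that uses only additions and has volume*
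$$V\le\Phi(n,k)+2^{2-k}.$$
*For $k\ge1$, the additive term improves to $2^{1-k}$. If $n$ is a power of 2 or $k\ge\tau-1$, then $V=\Phi(n,k)$. The protocol works in the 2-port model, and also in the 1-port model unless $k=0$ and $n$ is odd.*

**Remark 4.2.** If $r=\tau-k\ge2$, then $\rho(\rho r-2)$ is strictly increasing for $\rho\ge\frac12$. Hence
$$
n\Phi(n,k)-2n=2^r\rho(\rho r-2)>2^{r-2}(r-4)\ge-2. \tag{5}
$$
For every $n$, volume $2-2/n$ is therefore attainable if and only if $R\ge2\tau-1$. Constant volume comes much earlier. By (1), it is attainable if and only if $R\ge\log n+\log\log n-O(1)$.

**Running time.** Let
$$T_0=\min_{0\le k\le\tau-1}\big\{\alpha(\tau+k)+\beta\,\Phi(n,k)\big\}.$$

**Theorem 4.3 (Optimal time).** *Let $\alpha,\beta\ge0$ and suppose that $n$ divides $d$. The least running time $T^\star$ of a smooth protocol in the 2-port model satisfies*
$$T_0\le T^\star\le T_0+4\alpha.$$
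*If $n$ is a power of 2, then $T^\star=T_0$ in both communication models, and the halving–doubling hybrid attains it.*

The proofs are in Appendix B.

**Remark 4.4.** At $k=0$, the saving over CECA is in total traffic, and it is mostly unavailable in peak volume. Every smooth protocol with $\tau$ rounds has $\hat V\ge\tau-\log\frac1{2\rho-1}$ (Appendix B.3). Thus CECA has optimal peak volume up to an additive constant whenever $\rho$ is bounded away from $\frac12$.

## 5. Extension to Inexact Gossip

Decentralized SGD often averages only approximately, with the aim of reducing gradient noise. Consider a real linear protocol whose schedule and coefficients may be random but are independent of the inputs. This includes random topologies, auxiliary variables and random sparsification.

Agent $j$ outputs $\sum_iW_{ji}x_i$, where $W_{ji}\in\mathbb R^{d\times d}$. Assume that $\mathbb E\sum_iW_{ji}=I_d$ for every $j$. Define the *noise reduction factor* $m$ by
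$$\frac1m=\frac1{nd}\,\mathbb E\sum_{i,j}\|W_{ji}\|_F^2.$$
Independent unit-variance input noise then gives average output variance $1/m$. Exact averaging has $m=n$.

**Theorem 5.1.** *If such a protocol has $R\ge1$ rounds and $m\ge1$, its expected volume is at least $2^{-R}m\log m$.*

The proof is in Appendix C.

**Remark 5.2.** Fix $k$ and $\delta$, and let $n\to\infty$. Reaching $1+\delta$ times the variance of the exact average in $\tau+k$ rounds requires volume at least $(1-o(1))\Phi(n,k)/(1+\delta)$. For linear gossip, the leading term of the trade-off thus persists at constant relative error.

## 6. Numerical Illustration

Table 2 evaluates (1) and the message counts of Appendix B.1 for $n=1026$, one of the sizes used in [2]. For this size, CECA takes 11 rounds and has volume 11.

**Table 2.** Volume for $n=1026$, computed from the formulas.

| Rounds | 11 | 12 | 13 | 14 | 15 | 21 |
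|---|---|---|---|---|---|---|
| Lower bound | 5.51 | 3.50 | 2.63 | 2.25 | 2.09 | 1.998 |
| Pruned butterfly | 8.74 | 4.49 | 3.12 | 2.50 | 2.22 | 1.998 |

## 7. Conclusion

We have determined the trade-off between rounds and volume for one-peer exact consensus. It is exact for powers of 2 and holds to within $2^{2-k}$ for all network sizes. Near the minimum number of rounds, each extra round roughly halves the excess volume, and coding, randomization and adaptivity cannot improve on the lower bound for long vectors. The exact additive term for other sizes remains open, as does the trade-off for nonlinear protocols at low accuracy.

## Appendix A. Proof of the lower bound

### A.1 Reduction to a fixed schedule

Fix a seed for which the protocol succeeds on at least a fraction $p$ of the inputs. In each round, an agent is silent or chooses a destination and a length in $\{0,\dots,C\}$. There are therefore at most $(n(C+1))^{nR}$ schedules. Some schedule is followed, with correct outputs, on a set $E$ of density at least $2^{-\kappa}$, with $\kappa$ as in (4). If the schedule is independent of the inputs, $\kappa=\log(1/p)$ suffices.

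Modify the protocol so that it follows this schedule on all inputs. An agent sends only its scheduled messages, and it sends zeros whenever its original rule does not produce a message of the scheduled form. By induction on rounds, executions on $E$ are unchanged.

Let $P$ be uniform on $G^n$ and $Q$ uniform on $E$. Then $D(Q\|P)\le\kappa$. **All entropies and expectations in this appendix are under $Q$.** Write $X_{-i}$ for the inputs other than $X_i$.

If $N$ is a function of $X_{-i}$, then under $P$ the sum $S$ is uniform given $N$. The conditional divergence of $S$ given $N$ is then $h-H(S\mid N)$, and it is at most $D(Q\|P)$. Hence
$$
h-\kappa\le H(S\mid N)\le h. \tag{6}
$$

### A.2 Proof of Lemma 3.1

Let $e_1,\dots,e_m$ be the messages sent by agent $v$, in order. From $X_{-v}$ and $M_{e_1},\dots,M_{e_{l-1}}$, one can simulate all other agents until the round of $e_l$. These variables therefore determine $T_{e_l}$, and
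$$
\sum_l\iota_{e_l}\ge\sum_lH(M_{e_l}\mid X_{-v},M_{e_1},\dots,M_{e_{l-1}})=H(M_{e_1},\dots,M_{e_m}\mid X_{-v}).
$$
Together with $X_{-v}$, these messages determine the output of any other agent, which equals $S$ on $E$. The right side is thus at least $H(S\mid X_{-v})\ge h-\kappa$. ∎

### A.3 Proof of Lemma 3.2

Fix $i$ and $t$, and write $F=F_i(t)$. Let $N$ be the contents of the messages in rounds $1,\dots,t$ that are not in $F$. Then $N$ is a function of $X_{-i}$, so $h':=H(S\mid N)$ satisfies (6). We proceed in three steps.

**Step I. Reordering the messages.** List the messages of $N$ in order of rounds, then those of $F$ in order of rounds, and finally $X_1,\dots,X_n$. Denote the items after $N$ by $Z_1,\dots,Z_K$. The *origin* of a message is its sender, and the origin of $X_v$ is $v$.

An agent not yet reached by $i$ has neither sent nor received a message of $F$. Once it is reached, all its later messages through round $t$ belong to $F$. Consequently, the messages of $T_e$ precede $e$ in the list, and the messages sent by each agent appear in their true order.

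It follows that fixing a prefix of the list imposes a separate condition on each input. Namely, $X_v$ must produce the listed items of origin $v$ from the listed messages it had received. Under $P$, given the prefix, the inputs are therefore independent and each is uniform on its set of consistent values.

Just before a message $e$, the consistent set of its sender is determined by $T_e$. So is the map from that set to $M_e$. Thus, for $Z_a=M_e$,
$$
P(Z_a\mid N,Z_{<a})=P(M_e\mid T_e). \tag{7}
$$

Define
$$
\ell_a=\mathbb E\big[-\log P(Z_a\mid N,Z_{<a})\big],\qquad \eta_a=H(Z_a\mid N,Z_{<a}),\qquad \lambda_a=I(S;Z_a\mid N,Z_{<a}).
$$
The chain rules for divergence and mutual information give
$$
\ell_a\ge\eta_a,\qquad\sum_a(\ell_a-\eta_a)\le\kappa,\qquad\lambda_a\ge0,\qquad\sum_a\lambda_a=h'. \tag{8}
$$
Cross-entropy is at least entropy, so (7) gives $\ell_a\ge\iota_e$ when $Z_a=M_e$. By (2),
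$$
c_e\le\ell_a+r_e. \tag{9}
$$

For an item of origin $v$, the probability $P(Z_a\mid N,Z_{<a})$ is the factor by which the consistent set of $v$ shrinks. This set changes only at such items and ends as a singleton. The factors telescope, which gives
$$
\sum_{a\text{ of origin }v}\ell_a=\mathbb E\big[-\log P(X_v\mid N)\big]\ge H(X_v\mid N). \tag{10}
$$

**Step II. One output.** For an agent $j$, let $U_j$ consist of $j$ and all agents from which a time-ordered chain of messages in rounds $t+1,\dots,R$ leads to $j$. Let $A_j$ index the items $Z_a$ whose origin or receiver lies in $U_j$. Let $I_j\subseteq F$ be the messages that enter $U_j$ from outside. Each item of $A_j$ either has its origin in $U_j$ or is a message of $I_j$.

The output of $j$ is determined by what the agents of $U_j$ know at time $t$. Hence $(N,Z_{A_j})$ determines $S$ on $E$. Since conditioning reduces entropy, (8) gives
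$$
\begin{aligned}
H(Z_{A_j}\mid N)&=h'+H(Z_{A_j}\mid S,N)\\
&\ge h'+\sum_{a\in A_j}H(Z_a\mid S,N,Z_{<a})\\
&=h'+\sum_{a\in A_j}(\eta_a-\lambda_a)\\
&\ge h'-\kappa+\sum_{a\in A_j}(\ell_a-\lambda_a).
\end{aligned}\tag{11}
$$

Conversely, the agents of $U_j$ can be simulated through round $t$ from $N$, their inputs, and the messages of $I_j$. By (9) and (10),
$$
H(Z_{A_j}\mid N)\le\sum_{v\in U_j}H(X_v\mid N)+\sum_{e\in I_j}c_e\le\sum_{a\in A_j}\ell_a+\sum_{e\in I_j}r_e. \tag{12}
$$
Comparing (11) and (12), we obtain
$$
\sum_{e\in I_j}r_e\ \ge\ h'-\kappa-\sum_{a\in A_j}\lambda_a. \tag{13}
$$

**Step III. Summing over outputs.** Each agent sends at most one message per round, so it lies in at most $b=2^{R-t}$ of the sets $U_j$. A message therefore belongs to at most $b$ sets $I_j$, and an item belongs to at most $2b$ sets $A_j$. Summing (13) over $j$ gives
$$
b\sum_{e\in F}r_e\ge n(h'-\kappa)-2bh'\ge n(h-2\kappa)-2bh.
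$$
Dividing by $b$ proves (3). ∎

### A.4 Proof of Theorem 3.3(a)

Let $r^{(s)}$ be the total redundancy in round $s$. Each agent receives at most one message per round. A message of round $s$ therefore belongs to $F_i(t)$ for at most $\min\{n,2^{s-1}\}$ agents $i$. Averaging (3) over $i$ gives
$$
D_t:=\sum_{s=1}^t\min\{1,2^{s-1}/n\}\,r^{(s)}\ \ge\ (g_t-2)h-2g_t\kappa. \tag{14}
$$
By Lemma 3.1,
$$
C\ge n(h-\kappa)+\sum_sr^{(s)}. \tag{15}
$$

If $k\ge\tau-1$, use $\sum_sr^{(s)}\ge D_R\ge(n-2)h-2n\kappa$ in (15). This proves (4) in that case.

Now let $k\le\tau-2$, and consider the nonnegative combination
$$
\sum_ty_tD_t:=D_R+(2\rho-1)D_\tau+\sum_{t=k+2}^{\tau-1}n2^{-t}D_t.
$$
For $s>\tau$, the coefficient of $r^{(s)}$ is 1. For $s\le\tau$, it is at most
$$
\frac{2^{s-1}}n\Big(n2^{1-\tau}+\sum_{t=s}^{\tau-1}n2^{-t}\Big)=1.
$$
Hence $\sum_sr^{(s)}\ge\sum_ty_tD_t$.

We have $g_R=n$, $g_\tau=n2^{-k}$ and $n2^{-t}g_t=\rho n2^{-k}$. Therefore
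$$
\sum_ty_t=n2^{-k-1},\qquad\sum_ty_tg_t=n+n2^{-k}\big(\rho(\tau-k)-1\big)\le n\tau.
$$
In particular, $\sum_ty_t(g_t-2)=n(\Phi(n,k)-1)$. Combining (14) and (15),
$$
C\ge n\Phi(n,k)h-(2\tau+1)n\kappa,
$$
which implies (4). ∎

### A.5 Proof of Theorem 3.3(b)

Differentiate every local rule along the execution on one input in the given open set. By the chain rule, the derivatives form a real linear protocol with the same schedule. Its outputs are the derivative of the sum, so it computes the sum on all inputs.

The correctness of this protocol is a finite system of polynomial identities, with integer coefficients, in the entries of its matrices. These entries generate a finitely generated subring of $\mathbb R$. The quotient of such a ring by a maximal ideal is a finite field $\mathbb F$, and the identities hold in the quotient.

We obtain an error-free protocol for $G=\mathbb F^d$ with a fixed schedule, in which each real symbol is replaced by one field symbol. Sections A.2–A.4 use message lengths only through $H(M_e)\le c_e$. They therefore apply with $\kappa=0$ and with all lengths, including $h$, multiplied by $\log|\mathbb F|$. This gives $V\ge\Phi(n,k)$. ∎

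## Appendix B. Proofs for the algorithms

### B.1 Proof of Theorem 4.1

Every cell of the old table is an input of exactly one gate, and every cell of the new table is an output of exactly one gate. New row $a$ holds the sum of old rows $2a-1$ and $2a$, with a missing row read as zero. The invariant is therefore preserved whenever enough agents are available. Each gate uses at most two agents, so a sufficient condition is
$$
2u_tu_{R-t+1}\le n. \tag{16}
$$

A gate with $i$ inputs and $o$ outputs sends $(i-1)+(o-1)$ messages. Round $t$ thus sends
$$(u_{t-1}-u_t)u_{R-t+1}+u_t(u_{R-t}-u_{R-t+1})$$
messages. The substitution $t\mapsto R+1-t$ exchanges the two terms. Over any range of rounds invariant under this substitution, the message count is
$$
2\sum_t(u_{t-1}-u_t)u_{R-t+1}. \tag{17}
$$

For $0\le a<b$, summation by parts and the bounds $2^tu_t\le n+2^t$ and $u_b\ge1$ give
$$
\sum_{t=a+1}^b2^t(u_{t-1}-u_t)=2^{a+1}u_a+\sum_{t=a+1}^{b-1}2^tu_t-2^bu_b\le(b-a+1)n. \tag{18}
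$$

**Case 1: $k\ge1$, or $n$ is a power of 2.** Enough agents are available in every round:

- If $t\le k$, no gate has two outputs, so no agent needs to join.
- If $t>\tau$, no gate has two inputs, so the round uses exactly $u_{R-t}\le n$ agents.
- If $k<t\le\tau$, then $2u_tu_{R-t+1}\le2\cdot2^{\tau-t}\,2^{t-1-k}=2^{\tau-k}\le n$, which is (16).

By (17), the number of messages is
$$
nV=2(n-1)+2\sum_{t=k+2}^\tau(u_{t-1}-u_t)(u_{R-t+1}-1). \tag{19}
$$
For $k\ge\tau-1$ the sum is empty, and $V=2-2/n$. Otherwise, use $u_{R-t+1}-1\le n2^{t-1-R}$ and (18) to obtain
$$
V\le2-\frac2n+\frac{\rho(\tau-k)}{2^k}\le\Phi(n,k)+2^{1-k}.
$$
If $n=2^\tau$ and $k\le\tau-2$, the summands in (19) are $2^{\tau-k-1}-2^{\tau-t}$. Hence $nV=2n+(\tau-k-2)2^{\tau-k}=n\Phi(n,k)$.

**Case 2: $k=0$ and $\rho<1$.** Here $\Phi(n,0)=\rho\tau$. Let $s$ be the least integer with $2^{1-s}\le1-\rho$. Then $s\ge3$ and $1-\rho<2^{2-s}$.

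If $2s>\tau$, run CECA. Its volume is $\tau\le\rho\tau+2s\,2^{2-s}\le\rho\tau+3$.

Suppose that $2s\le\tau$. Put $w=u_{\tau-s}=\lceil\rho2^s\rceil$, so that $w\le2^s-2$. We have
$$0\le2^su_s-n<2^s\le2u_s.$$
The agents can therefore be split into $u_s$ groups with sizes between $2^s-2$ and $2^s$, all even if $n$ is even. The protocol has three phases.

1. Run CECA inside the groups for $s$ rounds. Take $w$ agents from each group as a row. This is a valid table for time $s$.
2. Run rounds $s+1,\dots,\tau-s$ of the pruned butterfly. The resulting table has $w$ rows and $u_s$ columns, and each column sums to $S$.
3. Give the agents outside the table the value zero. Add them to the columns to form groups of the same sizes as before, and run CECA inside these groups for $s$ rounds.

To verify (16) in phase 2, let $j=\tau+1-t$. Both $t$ and $j$ are at most $\tau-s$. The number $2^ju_j$ is the least multiple of $2^j$ that is at least $n$, so it is nondecreasing in $j$. Thus
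$$
2^ju_j\le2^{\tau-s}w\le2^\tau(1-2^{1-s}),\qquad 2^tu_t\le n+2^{\tau-s}\le n(1+2^{1-s}).
$$
Multiplying these inequalities and using $t+j=\tau+1$ gives $2u_tu_j\le n$.

Phases 1 and 3 send $2sn$ messages. By (17), (18) and $u_{\tau-t+1}\le1+\rho2^{t-1}$, phase 2 sends at most $2(u_s-1)+\rho(\tau-2s+1)n$. Since $2(u_s-1)\le n/4$,
$$
V\le\rho\tau+1+(2s-1)(1-\rho)+\tfrac14\le\rho\tau+1+\tfrac52+\tfrac14<\rho\tau+4.\qquad∎
$$

### B.2 Proof of Theorem 4.3

The lower bound follows from $\hat V\ge V$ and Theorem 3.3(b), since $\Phi(n,k)$ is constant for $k\ge\tau-1$.

**Powers of 2.** The hybrid [5, 6] identifies the agents with the vertices of a hypercube. In each of the first $k$ dimensions, partners exchange complementary halves of their current block and add. In the other $\tau-k$ dimensions, they exchange and add the remaining blocks, of relative size $2^{-k}$. Finally, they reverse the first $k$ rounds to collect the result. For $k\le\tau-1$ this gives
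$$\hat V=2(1-2^{-k})+(\tau-k)2^{-k}=\Phi(n,k).$$

**Arbitrary $n\ge3$.** Label the agents $0,\dots,n-1$. Choose $0\le j\le\tau-2$ and put $m=2^j$. Consider the following schedule for one block of coordinates.

1. For $l=\tau-1,\dots,j$, each agent $v\in[2^l,2^{l+1})$ sends its partial sum to $v-2^l$, which adds it. Agents $0,\dots,m-1$ then hold vectors $z_0,\dots,z_{m-1}$ with sum $S$.
2. If $j\ge1$, each $v<m-1$ sends $z_v$ to $v+m$, which overwrites its value. Each $v<2m-1$ then holds $z_{v\bmod m}$.
3. For $b=m/2,m/4,\dots,1$, each $v<m+b-1$ receives and adds the value of $v+b$. By induction, $v$ then holds the sum of the $z_a$ with $a\equiv v\pmod b$. At the end, every $v<m$ holds $S$.
4. Reverse step 1 to distribute $S$.

The schedule has $2\tau-j+1$ rounds, or $2\tau$ rounds if $j=0$. Its message count is
$$2(n-m)+(m-1)+(j+1)(m-1)=2(n-1)+j(2^j-1).$$

Within a round, all messages have the same difference between receiver and sender labels. Split the vector into $n$ equal blocks, and run the schedule for block $c$ with all labels shifted by $c$ modulo $n$, as in the circulant schedules of [7, 10]. In each round, every agent sends to one peer and receives from one peer, and all messages have the same length. Therefore
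$$n\hat V-2n=j2^j-j-2.$$

Let $k$ attain the minimum in $T_0$, and put $r=\tau-k$.

- If $r\le3$, take $j=0$. There are at most $\tau+k+3$ rounds, and $\hat V=2-2/n\le\Phi(n,k)$ by (1) and (5).
- If $r\ge4$, take $j=r-3\ge1$. There are $\tau+k+4$ rounds. Since $j2^j-j-2\le2^{j+1}(j-1)=2^{r-2}(r-4)$, inequality (5) gives $\hat V\le\Phi(n,k)$.

In both cases the running time is at most $T_0+4\alpha$. ∎

### B.3 Proof of the bound in Remark 4.4

By Appendix A.5, we may assume that the protocol is linear with a fixed schedule. A *route* from agent $i$ either stays in place or follows the current agent's outgoing message in each round. There are at most $2^\tau$ routes from $i$, and every agent must be the endpoint of one. At least $2n-2^\tau$ agents are therefore the endpoint of exactly one route.

Set all inputs other than $x_i$ to zero. The output of such an agent is $x_i$, and it is a linear function of any one message on its unique route. Each of these messages has length at least $d$.

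A route from $i$ is determined by the set of rounds in which it moves. If $L$ rounds contain a message of length at least $d$, then $2^L\ge2n-2^\tau$. Hence $\hat V\ge L\ge\tau+\log(2\rho-1)$. ∎

## Appendix C. Proof of Theorem 5.1

Fix the seed. Let $v_s$ be the total message length in round $s$ divided by $nd$, so that $V=\sum_sv_s$. Define
$$
\mu=\frac1{nd}\sum_{i,j}\operatorname{rank}W_{ji},\qquad B_t=\sum_{s=1}^t2^{s-1}v_s.
$$

Fix $0\le t\le R$, and let $U_j$ be as in Appendix A.3. When all inputs other than $x_i$ vanish, so do all messages through round $t$ outside $F_i(t)$. The output of $j$ is then a linear function of the messages of $F_i(t)$ received in $U_j$, together with $x_i$ if $i\in U_j$. Every agent lies in at most $2^{R-t}$ sets $U_j$, so
$$
\sum_j\operatorname{rank}W_{ji}\le2^{R-t}\Big(d+\sum_{e\in F_i(t)}c_e\Big).
$$
A message of round $s$ belongs to at most $2^{s-1}$ sets $F_i(t)$. Summing over $i$ gives $\mu\le2^{R-t}(1+B_t)$. In particular, $\mu\le2^R$.

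Since $V=2^{1-R}B_R+\sum_{t=1}^{R-1}2^{-t}B_t$ and $B_t\ge0$, we obtain
$$
2^RV\ge2(\mu-1)_++\sum_{l=1}^{R-1}(\mu-2^l)_+.
$$
The right side equals $\mu\log\mu$ at $\mu=0,1,2,4,\dots,2^R$ and is linear between these points. By convexity, $2^RV\ge\mu\log\mu$.

Finally, use $|\operatorname{tr}W|\le\sqrt{\operatorname{rank}W}\,\|W\|_F$ and the Cauchy–Schwarz inequality. With expectations over the seed,
$$
nd=\mathbb E\sum_{i,j}\operatorname{tr}W_{ji}\le\sqrt{nd\,\mathbb E\mu}\,\sqrt{nd/m}.
$$
Thus $\mathbb E\mu\ge m\ge1$. Jensen's inequality gives
$$2^R\,\mathbb EV\ge(\mathbb E\mu)\log(\mathbb E\mu)\ge m\log m.\qquad∎$$
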